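\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\intQ}{\operatorname{int}Q}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Adaptive Frank-Wolfe Converges at Rate $O(1/k)$ for Every Triangle Scaling Exponent $\gamma>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Frank-Wolfe under Triangle Scaling}
\institute{}
\maketitle

\begin{abstract}
For a convex objective that is $L$-smooth relative to a Bregman divergence bounded by $R^2/2$ and having triangle scaling exponent $\gamma\in(1,2]$, Vyguzov and Stonyakin obtained the Frank-Wolfe rate $O(LR^2k^{1-\gamma})$. Under the same assumptions we prove that a parameter-free Frank-Wolfe method has error
$O\big(LR^2\min\{A^\gamma,k\}^{2-\gamma}/k\big)$, where $A$ is the Minkowski asymmetry of the feasible set. The rate is therefore $O(1/k)$ on every instance, and $O(LR^2/k)$ with an absolute constant on centrally symmetric sets. For each $\gamma$ we give a matching lower bound. Under relative strong convexity with an interior minimizer, the same method converges linearly, with no scaling condition and with a contraction factor independent of the target accuracy. The analysis also covers the unbounded Kullback--Leibler divergence, at the price of a logarithm, and centralized distributed optimization.
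\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{problem}
\min_{x\in Q} f(x),
\end{equation}
with $Q\subset\mathbb R^n$ compact and convex. Passing to the affine hull, we take $\intQ\ne\emptyset$. Let $x^*$ be a minimizer and $f^*=f(x^*)$.

The objective $f$ and a reference function $h$ are convex and continuous on $Q$. They are continuously differentiable on $Q^\circ$, which is either $Q$ or $\intQ$. For $x\in Q$ and $y\in Q^\circ$ put $V(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$. Two assumptions are in force throughout. The first is relative smoothness \cite{BBT,LFN}:
\begin{equation}\label{rs}
f(x)\le f(y)+\ip{\nabla f(y)}{x-y}+LV(x,y),\qquad x\in Q,\ y\in Q^\circ .
\end{equation}
The second is the triangle scaling property \cite{HRX} with an exponent $\gamma\in[1,2]$:
\begin{equation}\label{tse}
V\big((1-\theta)x+\theta z,(1-\theta)x+\theta\tilde z\big)\le\theta^\gamma V(z,\tilde z)
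\end{equation}
for $\theta\in(0,1]$, $x,z\in Q$ and $\tilde z\in Q^\circ$. We speak of the \emph{bounded case} when $Q^\circ=Q$ and $V\le R^2/2$.

\begin{definition}
The function $f$ is relatively strongly convex with constant $\mu>0$ if
\begin{equation}\label{rsc}
f(x)\ge f(y)+\ip{\nabla f(y)}{x-y}+\mu V(x,y),\qquad x\in Q,\ y\in Q^\circ .
\end{equation}
\end{definition}

Vyguzov and Stonyakin \cite{VS} treat the bounded case with $\gamma>1$, using a Frank-Wolfe method that estimates $L$ and $\gamma$ as it runs. With the estimates replaced by the true values, their Theorem~1 gives the error $(2/(k+2))^{\gamma-1}LR^2$. Their Theorem~2 gives a linear rate under \eqref{rsc} and a scaling condition with constant $\tau$, halving the error in about $(2L/(\tau\mu))^{1/(\gamma-1)}$ steps. For an interior minimizer their value of $\tau$ is proportional to the target accuracy $\varepsilon$, so the resulting iteration count is polynomial in $1/\varepsilon$. All these bounds degenerate as $\gamma\to1$.

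These estimates charge every step of length $\alpha$ the worst possible linearization error, of order $\alpha^\gamma$. We show that \eqref{tse} prevents this worst case from recurring often: a step with a large error lowers a potential that can rise only slowly. The amortized error is of order $\alpha^2$, with a constant that depends on the following affine invariant.

\begin{definition}
The Minkowski asymmetry $A$ of $Q$ is the smallest positive number for which some $c\in Q$ satisfies $c+(c-Q)/A\subset Q$. We fix such a point $c$ and set
\[
m=A+1,\qquad \Lambda=m^{\gamma(2-\gamma)}\in[1,m].
\]
\end{definition}

It is classical that $c\in\intQ$ and $1\le A\le n$. Moreover $A=1$ for every centrally symmetric set, such as a box, an $\ell_1$-ball or a nuclear norm ball. The algorithm uses neither $A$ nor $c$.

\subsection{Contributions and Outline}

All results concern one method, Frank-Wolfe with an Armijo search. Absolute constants have not been optimized.
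\begin{itemize}
\item In the bounded case the error is $O(LR^2\min\{A^\gamma,k\}^{2-\gamma}/k)$ (Theorem~\ref{th:main}). This is never of larger order than the bound of \cite{VS}. It reduces the dependence of the iteration count on $\varepsilon$ from $\varepsilon^{-1/(\gamma-1)}$ to $\varepsilon^{-1}$.
\item If $V$ is unbounded, and even if $\gamma=1$, then $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations suffice (Theorem~\ref{th:unb}).
\item For each $\gamma\in(1,2]$, Theorem~\ref{th:main} is optimal in $A,k,L,R$ among methods that output a convex combination of oracle answers (Theorem~\ref{th:low}).
\item Under the scaling condition of \cite{VS}, the quantity $(2L/(\tau\mu))^{1/(\gamma-1)}$ can be replaced by its minimum with $O(n^{2-\gamma}L/(\tau\mu))$ (Theorem~\ref{th:scal}).
\item For an interior minimizer, \eqref{rsc} gives $O(\log\varepsilon^{-1})$ iterations without a scaling condition (Theorem~\ref{th:lin}).
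\end{itemize}
Section~\ref{sec:method} proves these results, and Section~\ref{sec:dist} applies them to distributed problems.

\subsection{Related works}

The Frank-Wolfe method \cite{FW} has rate $O(1/k)$ under bounded curvature \cite{Jaggi}. It converges linearly for a smooth strongly convex objective with an interior minimizer \cite{GM}, and we use the gap estimate behind that result. Lower bounds based on sparsity of the iterates, of which Theorem~\ref{th:low} is one, go back to \cite{Jaggi,Lan}.

Besides \cite{VS}, the closest papers are \cite{VS0,TPT}. Both give the rate $k^{1-\gamma}$. In \cite{VS0} the rate $O(1/k)$ is also derived under an additional hypothesis, intrinsic triangle scaling with exponent $2$ for the triples generated by the method. Takahashi, Pokutta and Takeda \cite{TPT} obtain a linear rate for interior minimizers when the exponent of an error bound equals the scaling exponent. For quadratic growth and $\gamma<2$ their count is $O(\varepsilon^{-(2-\gamma)/(2\gamma-2)})$.

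For gradients that are H\"older continuous with exponent $\gamma-1$ in the Euclidean norm, Zhao \cite{Zhao} shows that the optimal rate of such oracle methods is $k^{-\gamma/2}$. A H\"older bound on the curvature alone cannot give our result. For example, on the $\ell_1$-ball the function $\sum_i|x_i|^\gamma+\gamma(1-\sum_ix_i)$ has linearization error $O(\alpha^\gamma)$ and minimum at most $n^{1-\gamma}$, but it is at least $k^{1-\gamma}$ at $k$-sparse points. Frank-Wolfe rates with unbounded curvature are also known when the objective itself is self-concordant \cite{DOSSS,ZF}, which we do not assume.

Two ingredients of the proof have antecedents. Amortizing a singular Hessian over many steps is familiar from online prediction; see \cite{FGM} for Tsallis losses on the simplex. The monotonicity of a mixed Hessian term in Lemma~\ref{lem:pot} resembles an argument of Nesterov and Tun\c{c}el for barriers with negative curvature \cite{NT}. It expresses convexity of $V$ in its second argument, a property studied in \cite{BB}.

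\subsection{Frank-Wolfe gap}

Write $\mathrm{LMO}_Q(g)=\arg\min_{s\in Q}\ip gs$. For an iterate $x_k$ we denote the residual and the Frank-Wolfe gap by
\[
\Delta_k=f(x_k)-f^*,\qquad G_k=\max_{s\in Q}\ip{\nabla f(x_k)}{x_k-s}.
\]
Taking $s=x^*$ and using convexity gives $G_k\ge\Delta_k$.

\section{Frank-Wolfe Method with Adaptive Step Size and Amortized Curvature}\label{sec:method}

Algorithm~\ref{alg} searches for the step directly instead of estimating $L$ and $\gamma$. Steps are at most $1/2$, so the iterates remain in $Q^\circ$. If the method stops, we extend the sequence by its last point, which is optimal, and all bounds below hold trivially from then on.

\begin{algorithm}
\caption{Frank-Wolfe Method with Armijo Steps}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in Q^\circ$
\For{$k=0,1,2,\dots$}
\State $s_k\in\mathrm{LMO}_Q(\nabla f(x_k))$, \ $d_k=s_k-x_k$, \ $G_k=-\ip{\nabla f(x_k)}{d_k}$
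\State stop if $G_k=0$
\State $\alpha_k\gets$ the largest $\alpha\in\{\frac12,\frac14,\frac18,\dots\}$ with $f(x_k+\alpha d_k)\le f(x_k)-\frac\alpha2G_k$ \label{line:test}
\State $x_{k+1}\gets x_k+\alpha_kd_k$
\EndFor
\end{algorithmic}
\end{algorithm}

To treat bounded and unbounded divergences together, we use the constants
\[
M=8\sup_{p,q\in\intQ}V\Big(q,\frac{p+q}2\Big),\qquad K=5\Lambda M .
\]
They are finite because $V(q,\frac{p+q}2)\le h(p)+h(q)-2h(\frac{p+q}2)$. In the bounded case \eqref{tse} gives $M\le2R^2$.

\subsection{Sublinear Convergence Rate}

\paragraph{Reduction to smooth $h$.}
Lemmas~\ref{lem:seg}, \ref{lem:pot} and \ref{lem:bar} below are inequalities between finitely many values of $V$. It suffices to prove them when $h$ is $C^\infty$ near $Q$, satisfies \eqref{tse} on $Q$, and has $V(q,\frac{p+q}2)\le M/8$ for all $p,q\in Q$.

Indeed, let $W$ be a random point with a smooth density compactly supported in $\intQ$. Put $x^\epsilon=(1-\epsilon)x+\epsilon W$ and $h_\epsilon(x)=\Ex h(x^\epsilon)$. Then $h_\epsilon$ is convex and smooth near $Q$, and its divergence is $V_\epsilon(x,y)=\Ex V(x^\epsilon,y^\epsilon)$. Since $x\mapsto x^\epsilon$ is affine, $V_\epsilon$ has both stated properties, with the same $\gamma$ and $M$. Finally, $V_\epsilon\to V$ on $Q\times Q^\circ$ as $\epsilon\to0$.

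For smooth $h$ write $H(x)[u,v]=\ip{\nabla^2h(x)u}v$ and $H(x)[v]=H(x)[v,v]$. Letting $z\to\tilde z$ in \eqref{tse} yields
\begin{equation}\label{harnack}
H((1-\theta)x+\theta z)\preceq\theta^{\gamma-2}H(z),\qquad x,z\in Q,\ \theta\in(0,1].
\end{equation}
Equality holds at $\theta=1$, and comparing derivatives there gives
\begin{equation}\label{third}
D^3h(z)[x-z,v,v]\le(2-\gamma)H(z)[v]\le H(z)[v].
\end{equation}
Along a segment $p_t=p+t(q-p)$ in $Q$ let $w_{p,q}(t)=H(p_t)[q-p]$. Taylor's formula reads $V(p_a,p_b)=\int_b^a(a-r)w_{p,q}(r)\,dr$. Applying \eqref{harnack} with $x=p$ and with $x=q$, we find that
\begin{equation}\label{mono}
t^{2-\gamma}w_{p,q}(t)\ \text{is nondecreasing},\qquad(1-t)w_{p,q}(t)\ \text{is nonincreasing}.
\end{equation}
For $t\le\frac12$ it follows that $M/8\ge\int_{1/2}^1(1-r)w_{p,q}(r)\,dr\ge t^{2-\gamma}w_{p,q}(t)/8$. Thus
\begin{equation}\label{wbound}
w_{p,q}(t)\le Mt^{\gamma-2},\qquad0<t\le\tfrac12 .
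\end{equation}

For $x\in Q^\circ$, $s\in Q$ and $t\in[0,1)$ we use the notation
\[
x(t)=x+t(s-x),\qquad E(t)=V(s,x)-V(s,x(t)).
\]
For smooth $h$,
\begin{equation}\label{Eint}
E(t)=\int_0^t(1-r)w_{x,s}(r)\,dr=\int_0^t\frac{H(x(r))[s-x(r)]}{1-r}\,dr .
\end{equation}

\begin{lemma}\label{lem:seg}
For $t\in[0,1)$ the following hold:
\begin{enumerate}
\item[(i)] $E(t)\ge0$, \ $V(x(t),x)\le tE(t)$, \ and \ $E(t)\le2E(t/2)$;
\item[(ii)] $V(x(t),x)\ge\frac{t^2}2V(s,x)$ \ and \ $V(x,x(t))\ge\frac{t^2}2V(s,x(t))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=w_{x,s}$ and $\omega(r)=(1-r)w(r)$. Then $0\le\omega\le w$, and $\omega$ is nonincreasing. Part (i) follows from this, \eqref{Eint} and $t-r\le t(1-r)$. Chebyshev's integral inequality for two nonincreasing functions gives
\[
V(x(t),x)\ge\int_0^1(t-r)_+\,\omega(r)\,dr\ge\frac{t^2}2\int_0^1\omega(r)\,dr=\frac{t^2}2V(s,x).
\]
Finally, $V(x,x(t))=\int_0^trw(r)\,dr\ge\frac{t^2}2\omega(t)$, while $V(s,x(t))=\int_t^1\omega(r)\,dr\le\omega(t)$. \qed
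\end{proof}

Put $E_k=V(s_k,x_k)-V(s_k,x_{k+1})\ge0$.

\begin{lemma}[Progress lemma]\label{lem:prog}
Every iteration satisfies
\begin{equation}\label{decrease}
\Delta_{k+1}\le\Delta_k-\tfrac12\alpha_kG_k\le(1-\tfrac12\alpha_k)\Delta_k .
\end{equation}
If $\alpha_k<\frac12$, then also
\begin{equation}\label{reject}
G_k\le4LE_k\qquad\text{and}\qquad G_k\le2L(2\alpha_k)^{\gamma-1}V(s_k,x_k).
\end{equation}
\end{lemma}

\begin{proof}
The search terminates because $G_k>0$ and $f$ is differentiable at $x_k$. The accepted test gives \eqref{decrease}. If $\alpha_k<\frac12$, the step $2\alpha_k$ fails the test, and \eqref{rs} implies
\begin{equation}\label{fail}
\alpha_kG_k<LV(x_k+2\alpha_kd_k,x_k).
\end{equation}
This divergence is at most $4\alpha_kE_k$ by Lemma~\ref{lem:seg}(i), and at most $(2\alpha_k)^\gamma V(s_k,x_k)$ by \eqref{tse}. \qed
\end{proof}

The next lemma is the main step. It shows that the quantities $E_k$ telescope, up to an error proportional to the step.

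\begin{lemma}[Amortized curvature]\label{lem:pot}
There is a function $\Phi$ on $Q^\circ$ with
\begin{equation}\label{range}
0\le\Phi(x)\le\Lambda\big(4M+V(c,x)+V(x,c)\big)
\end{equation}
such that for all $x\in Q^\circ$, $s\in Q$ and $\alpha\in[0,\frac12]$,
\begin{equation}\label{amort}
0\le E(\alpha)\le\Phi(x)-\Phi(x(\alpha))+\tfrac32K\alpha .
\end{equation}
In the bounded case, $\Phi\le9\Lambda R^2$ and $K\le10\Lambda R^2$.
\end{lemma}

\begin{proof}
Let $\eta=\frac12m^{1-\gamma}\le\frac12$. Since $1-(\gamma-1)^2=\gamma(2-\gamma)$,
\begin{equation}\label{eta}
(\eta/m)^{\gamma-2}\le2\Lambda,\qquad m\eta^{\gamma-1}\le\Lambda .
\end{equation}
With $y=(1-\eta)x+\eta c$, define
\[
\Psi(x)=V(c,x)-(1-\eta)^{-2}V(c,y),\qquad\Phi(x)=m\Psi(x)+4\Lambda M .
\]

\emph{Step 1: the range of $\Phi$.} For $w=w_{x,c}$,
\[
\Psi(x)=\int_0^\eta(1-r)w(r)\,dr-\big((1-\eta)^{-2}-1\big)\int_\eta^1(1-r)w(r)\,dr .
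\]
By \eqref{mono}, $w(\eta r)\le\eta^{\gamma-2}w(r)$. So the first integral is at most
\[
\eta^{\gamma-1}\int_0^1w(r)\,dr=\eta^{\gamma-1}\big(V(c,x)+V(x,c)\big).
\]
Splitting the second integral at $\frac12$ and using \eqref{wbound}, we bound it by $\frac12M\eta^{\gamma-2}+\frac18M\le\frac58M\eta^{\gamma-2}$. Also $0\le(1-\eta)^{-2}-1\le6\eta$. Hence $\Psi\ge-4M\eta^{\gamma-1}$, and \eqref{range} follows from \eqref{eta}.

\emph{Step 2: a monotone mixed term.} The point $u=c+(c-s)/A$ lies in $Q$, and $c=(s+Au)/m$. Define
\[
b(z)=H(z)[u-z,s-z],\qquad z\in Q .
\]
Fix $z$, and let $v=s-z$ and $z_t=z+tv$. By \eqref{third},
\[
\frac d{dt}H(z_t)[u-z_t,v]=D^3h(z_t)[u-z_t,v,v]-H(z_t)[v]\le0 .
\]
Since $s-z_t=(1-t)v$, this gives $b(z+t(s-z))\le(1-t)b(z)$. By symmetry, the same holds for a move towards $u$. The point
\[
y=(1-\eta)x+\frac\eta ms+\frac{\eta A}mu
\]
is reached from $x$ by a move towards $s$ followed by a move towards $u$, with step lengths satisfying $(1-t_1)(1-t_2)=1-\eta$. Therefore
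\begin{equation}\label{bmono}
b(y)\le(1-\eta)b(x).
\end{equation}

\emph{Step 3: a pointwise inequality.} From $A(u-z)=m(c-z)-(s-z)$ we get
\[
Ab(z)=mH(z)[c-z,s-z]-H(z)[s-z].
\]
Insert this into \eqref{bmono}, and use $c-y=(1-\eta)(c-x)$ and $s-y=s-x-\eta(c-x)$. The result is
\[
H(x)[s-x]\le m\big(H(x)-H(y)\big)[c-x,s-x]+\frac{H(y)[s-y]}{1-\eta}+m\eta H(y)[c-x].
\]
Since $\nabla_xV(c,x)=-H(x)(c-x)$, we have $\nabla\Phi(x)=-m(H(x)-H(y))(c-x)$. So the first term on the right equals $-\ip{\nabla\Phi(x)}{s-x}$.

For the second term, write $y=p+\frac\eta m(s-p)$ with $p\in Q$. Then \eqref{wbound} and \eqref{eta} give $H(y)[s-y]\le w_{p,s}(\eta/m)\le2\Lambda M$, so this term is at most $4\Lambda M$. The third term is $m\eta\,w_{x,c}(\eta)\le\Lambda M$. Altogether,
\[
H(x)[s-x]\le K-\ip{\nabla\Phi(x)}{s-x}\qquad\text{for all }x,s\in Q .
\]

\emph{Step 4: integration.} Apply the last inequality at $x(r)$ and substitute it into \eqref{Eint}. This gives $E(\alpha)\le\Phi(x)-\Phi(x(\alpha))+K\ln\frac1{1-\alpha}$, and $\ln\frac1{1-\alpha}\le\frac32\alpha$ on $[0,\frac12]$. The claims for the bounded case follow from $M\le2R^2$. \qed
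\end{proof}

Call a block of $N$ iterations starting at index $i$ \emph{slow} if $\Delta_{i+N}>\frac34\Delta_i$.

\begin{lemma}\label{lem:block}
If a block is slow and $G_j\ge g>0$ for $i\le j<i+N$, then
\begin{equation}\label{block}
Ng\le4L\big(\Phi(x_i)-\Phi(x_{i+N})\big)+\frac{3LK\Delta_i}g .
\end{equation}
In the bounded case, every slow block satisfies
\begin{equation}\label{blockb}
N\le\frac{304}3\,\frac{\Lambda LR^2}{\Delta_i}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{decrease}, a step $\alpha_j=\frac12$ multiplies the residual by at most $\frac34$, so no such step occurs in the block. Also $g\sum_j\alpha_j\le2(\Delta_i-\Delta_{i+N})\le\Delta_i/2$. Summing $G_j\le4LE_j$ and using \eqref{amort} proves \eqref{block}. We may always take $g=\frac34\Delta_i$, and in the bounded case this gives $\frac34N\Delta_i\le4(9+10)\Lambda LR^2$. \qed
\end{proof}

\begin{theorem}\label{th:main}
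Assume \eqref{rs}, \eqref{tse} with $\gamma\in[1,2]$, and the bounded case. Start Algorithm~\ref{alg} from $x_0\in\mathrm{LMO}_Q(\nabla f(x_{-1}))$, where $x_{-1}\in Q$ is arbitrary. Then for all $k\ge0$,
\begin{equation}\label{mainrate}
f(x_k)-f^*\le408\,LR^2\,\frac{\min\{(A+1)^\gamma,\,k+1\}^{2-\gamma}}{k+1}.
\end{equation}
In particular, $f(x_k)-f^*\le816\,LR^2/(k+1)$ if $Q$ is centrally symmetric.
\end{theorem}

\begin{proof}
By \eqref{rs}, the choice of $x_0$ and convexity,
\[
f(x_0)\le f(x_{-1})+\ip{\nabla f(x_{-1})}{x^*-x_{-1}}+LR^2/2\le f^*+LR^2/2 .
\]
We may assume $\Delta_k>0$, and we treat the two entries of the minimum separately.

\emph{First entry.} Let $i_0=0$, and let $i_{p+1}$ be the first index after $i_p$ whose residual is at most $\frac34\Delta_{i_p}$. The block from $i_p$ to $i_{p+1}-1$ is slow when $\Delta_{i_p}>0$. So \eqref{blockb} and $\Delta_{i_p}\le LR^2/2$ give $i_{p+1}-i_p\le102\Lambda LR^2/\Delta_{i_p}$. Choose $P$ with $i_P\le k<i_{P+1}$. Then $\Delta_{i_p}\ge(\frac43)^{P-p}\Delta_k$ for $p\le P$, and
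\[
k+1\le\sum_{p=0}^P(i_{p+1}-i_p)\le\frac{102\Lambda LR^2}{\Delta_k}\sum_{j\ge0}\Big(\frac34\Big)^j=\frac{408\Lambda LR^2}{\Delta_k}.
\]

\emph{Second entry.} For $\gamma=1$ it suffices that $\Delta_k\le\Delta_0$. For $\gamma>1$ let $z_j=(\Delta_j/(LR^2))^{1/(\gamma-1)}\le1$. The second inequality in \eqref{reject} shows that $2\alpha_j\ge z_j$, and this also holds when $\alpha_j=\frac12$. As $1/(\gamma-1)\ge1$, \eqref{decrease} gives $z_{j+1}\le z_j(1-z_j/4)$. Hence $1/z_{j+1}\ge1/z_j+\frac14$, and $\Delta_k\le(4/(k+4))^{\gamma-1}LR^2$. \qed
\end{proof}

When $V$ is unbounded the potential may be unbounded too, but only its initial value is needed.

\begin{theorem}\label{th:unb}
Assume \eqref{rs} and \eqref{tse} with $\gamma\in[1,2]$. Let $x_0\in Q^\circ$, $0<\varepsilon<\Delta_0$ and $\ell=\ln(\Delta_0/\varepsilon)$. Then $f(x_k)-f^*\le\varepsilon$ whenever
\[
k>4\ell+\frac{4\Lambda L}\varepsilon\big(V(c,x_0)+V(x_0,c)+4M+15M\ell\big).
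\]
\end{theorem}

\begin{proof}
Suppose $\Delta_k>\varepsilon$. Then \eqref{decrease} gives $\sum_{j<k}\alpha_j\le2\ell$, so at most $4\ell$ of these steps equal $\frac12$. Each of the others has $E_j\ge\varepsilon/(4L)$ by \eqref{reject}. By \eqref{amort}, $\sum_{j<k}E_j\le\Phi(x_0)+3K\ell$. Together with \eqref{range}, this contradicts the assumption on $k$. \qed
\end{proof}

For example, the Kullback--Leibler divergence on the $n$-dimensional simplex has $\gamma=1$, $\Lambda=n+1$ and $M\le8\ln2$. Started at the barycenter, the method needs $O((1+nL/\varepsilon)(1+\ell))$ iterations for any convex objective that is $L$-smooth relative to the entropy.

\subsection{A matching lower bound}

The exponent $\gamma(2-\gamma)$ in $\Lambda$ came from balancing the two quantities in \eqref{eta}. It cannot be improved.

\begin{theorem}\label{th:low}
Let $\gamma\in(1,2]$, $a\ge1$, $L,R>0$, and let $q\ge1$ be an integer. There is an instance of the bounded case satisfying \eqref{rs} and \eqref{tse}, on a polytope $Q\subset\mathbb R^{16q}$ with $A\le a$, such that every convex combination $x$ of $q$ vertices has
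\[
f(x)-f^*\ge\frac{\gamma-1}{256}\,LR^2\,\frac{\min\{a^\gamma,q\}^{2-\gamma}}q .
\]
\end{theorem}

\begin{proof}
Let $n=16q$ and $Q=\operatorname{conv}\{e_j,-e_j/a:1\le j\le n\}$. Since $-Q/a\subset Q$, we have $A\le a$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $p=1/(2\min\{a^\gamma,q\})\le\frac12$. Define
\[
\chi(x)=1-\sum_jx_j,\qquad X(x)=\sum_jx_j\xi_j+\frac{\chi(x)}{a+1},\qquad h(x)=\Ex|X(x)|^\gamma .
\]
The map $X$ is affine, with $X(e_j)=\xi_j$ and $X(-e_j/a)=(1-\xi_j)/a$. Hence $X\ge0$ and $h\le\max\{p,a^{-\gamma}\}\le2p$ on $Q$. It follows that
\[
V(x,y)=\Ex\big[X(x)^\gamma+(\gamma-1)X(y)^\gamma-\gamma X(x)X(y)^{\gamma-1}\big]\le4p .
\]
The function $\varphi(t)=t^\gamma$ has a nonincreasing second derivative on $(0,\infty)$. So $z\mapsto\theta^\gamma\varphi(z)-\varphi((1-\theta)t+\theta z)$ is convex on $[0,\infty)$ for each $t\ge0$. This is \eqref{tse} for $\varphi$, and taking expectations gives \eqref{tse} for $h$.

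Let $f=h+\Gamma\chi$, where $\Gamma$ is an $\ell_1$-Lipschitz constant of $h$ on $Q$. Then \eqref{rs} holds with $L=1$. Given a convex combination $x$ of $q$ vertices, replace each $-e_j/a$ in it by $e_j$. This produces a point $x'$ of the standard simplex with at most $q$ nonzero entries and $\|x-x'\|_1\le\chi(x)$. Thus $f(x)\ge h(x')$. Write $S_j=(\xi_1+\dots+\xi_j)/j$. Because $h$ is convex and invariant under permutations of coordinates, $h(x')\ge\Ex S_q^\gamma$. Also $f^*\le\Ex S_n^\gamma$. Therefore
\[
f(x)-f^*\ge\Ex D(S_q)-\Ex D(S_n),\qquad D(t)=t^\gamma-p^\gamma-\gamma p^{\gamma-1}(t-p).
\]

The ratio $D(t)/(t-p)^2=\int_0^1(1-r)\varphi''(p+r(t-p))\,dr$ is nonincreasing in $t\ge0$, and it is at least $\frac12\varphi''(t+p)$. Evaluating it at $t=0$ for the upper bound, we get
\[
\tfrac{\gamma-1}2(t+p)^{\gamma-2}(t-p)^2\le D(t)\le(\gamma-1)p^{\gamma-2}(t-p)^2 .
\]
Let $v=p(1-p)/q$ be the variance of $S_q$. Its third central moment is $v(1-2p)/q$. Under the probability measure with density $(S_q-p)^2/v$, the mean of $S_q+p$ is thus $2p+(1-2p)/q\le4p$. Jensen's inequality for the convex nonincreasing function $t^{\gamma-2}$ gives
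\[
\Ex D(S_q)\ge\tfrac{\gamma-1}2(4p)^{\gamma-2}v\ge\tfrac{\gamma-1}8p^{\gamma-2}v .
\]
The variance of $S_n$ is $v/16$, so $\Ex D(S_n)\le\frac{\gamma-1}{16}p^{\gamma-2}v$. Hence $f(x)-f^*\ge(\gamma-1)p^{\gamma-1}/(32q)$. Multiplying $h$ by $R^2/(8p)$ and $f$ by $LR^2/(8p)$ finishes the proof. \qed
\end{proof}

The oracle may always return a vertex. Theorem~\ref{th:low} therefore applies to every method whose output lies in the convex hull of $q$ oracle answers, whatever its queries and however it accesses $f$. In Theorem~\ref{th:main} the point $x_k$ is of this form with $q=k+1$. The two bounds differ by a factor $O(1/(\gamma-1))$.

\subsection{Analysis of adaptation steps}

\begin{remark}
Write $\alpha_k=2^{-j_k}$. By convexity, the exponents that pass the test in line~\ref{line:test} are exactly those with $j\ge j_k$. Trying $j=1,2,4,\dots$ and then bisecting finds $j_k$ with at most $2\lceil\log_2j_k\rceil+1$ tests. In the bounded case with $\gamma>1$, \eqref{reject} gives
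\[
j_k\le1+\frac{\max\{0,\log_2(LR^2/G_k)\}}{\gamma-1}.
\]
Until the gap falls below $\varepsilon$, an iteration thus uses one gradient, one oracle call, and a number of function values that is doubly logarithmic in $1/\varepsilon$.
\end{remark}

\begin{remark}
The rate $O(1/k)$ needs no search at all. In the setting of Theorem~\ref{th:main}, take $\alpha_j=2/(j+4)$. Then \eqref{rs} and Lemma~\ref{lem:seg}(i) give $\Delta_{j+1}\le(1-\alpha_j)\Delta_j+L\alpha_jE_j$. By \eqref{amort},
\[
(j+3)(j+4)\Delta_{j+1}\le(j+2)(j+3)\Delta_j+2L(j+3)\big(\Phi(x_j)-\Phi(x_{j+1})\big)+6LK .
\]
Summation by parts yields $(k+2)(k+3)\Delta_k\le6\Delta_0+18(k+2)\Lambda LR^2+6kLK$. Hence $\Delta_k\le78\Lambda LR^2/(k+3)$.
\end{remark}

\subsection{Linear convergence rate}

The scaling condition of \cite{VS} requires, at every iteration,
\[
\frac{G_k}{V(s_k,x_k)}\ge\tau\,\frac{\ip{\nabla f(x_k)}{x_k-x^*}}{V(x^*,x_k)} .
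\]
Under \eqref{rsc} we have $\ip{\nabla f(x_k)}{x_k-x^*}\ge\mu V(x^*,x_k)$. So the hypotheses of \cite[Theorem~2]{VS} imply
\begin{equation}\label{scal}
G_k\ge\tau\mu V(s_k,x_k),
\end{equation}
and this consequence is all we use. We need a version of Lemma~\ref{lem:pot} in which $V(s,x)$ takes the place of $M$.

Let $\nu=n+1$, and let $C\subset\mathbb R^\nu$ be the cone generated by the points $\hat x=(x,1)$, $x\in Q$. By \cite{Hil}, $C$ has a $\nu$-logarithmically homogeneous self-concordant barrier $\hat B$. We use three standard properties of such barriers \cite[Chapter~2]{NN}. For $z\in\operatorname{int}C$, with $\|\cdot\|_z$ the norm induced by $\nabla^2\hat B(z)$:
\begin{itemize}
\item $\ip{\nabla\hat B(z)}z=-\nu$;
\item $z-v\in C$ whenever $\|v\|_z\le1$;
\item $\|v\|_z\le-\ip{\nabla\hat B(z)}v$ for $v\in C$.
\end{itemize}
Put $B(x)=\hat B(\hat x)$. This function appears only in the analysis.

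\begin{lemma}\label{lem:bar}
For $x\in\intQ$, $s\in Q$ and $\alpha\in[0,1)$, we have $B(x(\alpha))\le B(x)+\nu\ln\frac1{1-\alpha}$. Moreover, the number
\[
\beta=\ln\frac1{1-\alpha}+\frac{2-\gamma}\nu\big(B(x)-B(x(\alpha))\big)
\]
is nonnegative, and $E(\alpha)\le2\nu^{2-\gamma}\beta\,V(s,x)$.
\end{lemma}

\begin{proof}
Let $\vartheta(x)=-\ip{\nabla\hat B(\hat x)}{\hat s}=\nu-\ip{\nabla B(x)}{s-x}$. Then $\vartheta(x)\ge\|\hat s\|_{\hat x}>0$, so $\frac d{dr}B(x(r))\le\nu/(1-r)$. Integration gives the first claim, which implies $\beta\ge0$.

Since $\hat x-\hat s/\vartheta(x)\in C$, we can write $x=(1-\lambda)p+\lambda s$ with $\lambda=1/\vartheta(x)\le1$ and $p\in Q$. For every $z\in[x,s]$ we then have $x=(1-\theta)p+\theta z$ with $\theta\in[\lambda,1]$. Thus $H(x)\preceq\lambda^{\gamma-2}H(z)$ by \eqref{harnack}. Taylor's formula and the concavity of $t^{2-\gamma}$ now give
\[
H(x)[s-x]\le2\vartheta(x)^{2-\gamma}V(s,x)\le2\nu^{2-\gamma}\Big(1-\frac{2-\gamma}\nu\ip{\nabla B(x)}{s-x}\Big)V(s,x).
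\]
The expression in parentheses is positive. Apply this bound at $x(r)$, use $V(s,x(r))\le V(s,x)$, and integrate as in \eqref{Eint}. \qed
\end{proof}

\begin{theorem}\label{th:scal}
Assume \eqref{rs}, \eqref{tse} with $\gamma\in[1,2]$, and \eqref{scal} at every iteration. Let $x_0\in\intQ$, and let $A_0>0$ satisfy $x_0+(x_0-Q)/A_0\subset Q$. Then
\[
\Delta_k\le(A_0+1)^{1/4}\Delta_0\exp\Big(-\frac k{32}\min\Big\{2,\frac{\tau\mu}{(n+1)^{2-\gamma}L}\Big\}\Big).
\]
If $\gamma>1$, then also $\Delta_k\le\Delta_0\big(1-\frac14\min\{1,(\frac{\tau\mu}{2L})^{1/(\gamma-1)}\}\big)^k$.
\end{theorem}

\begin{proof}
Let $\beta_j\ge0$ be the value of $\beta$ at iteration $j$. If $\alpha_j<\frac12$, then \eqref{scal}, \eqref{reject} and Lemma~\ref{lem:bar} give
\[
\tau\mu V(s_j,x_j)\le G_j\le8L\nu^{2-\gamma}\beta_jV(s_j,x_j).
\]
Here $V(s_j,x_j)>0$ because $G_j>0$. So every iteration, including those with $\alpha_j=\frac12$, satisfies
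\[
\beta_j+\tfrac12\alpha_j\ge\zeta:=\tfrac18\min\{2,\tau\mu/(\nu^{2-\gamma}L)\}.
\]
The point $x_0$ is reached from $x_k$ by a step of length $A_0/(A_0+1)$ towards $x_0+(x_0-x_k)/A_0\in Q$. Lemma~\ref{lem:bar} therefore gives $B(x_0)-B(x_k)\le\nu\ln(A_0+1)$. Summing over $j<k$, we obtain $k\zeta\le2\sum_j\alpha_j+\ln(A_0+1)$. The first bound follows, since $\Delta_k\le\Delta_0\exp(-\frac12\sum_j\alpha_j)$.

For the second bound, \eqref{scal} and \eqref{reject} give $2\alpha_j\ge\min\{1,(\tau\mu/(2L))^{1/(\gamma-1)}\}$, and we apply \eqref{decrease}. \qed
\end{proof}

The second bound has the order of \cite[Theorem~2]{VS}. For $\gamma<2$, the first has the better exponent once $L/(\tau\mu)$ is large compared with $n^{\gamma-1}$.

We now drop the scaling condition and suppose that $x^*\in\intQ$. The depth of $x^*$ is measured by
\[
\delta=\min_{y\in\partial Q}V(y,x^*),
\]
which is positive whenever $h$ is strictly convex.

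\begin{theorem}\label{th:lin}
Assume \eqref{rs}, \eqref{tse} with $\gamma\in[1,2]$, $x^*\in\intQ$ and $\delta>0$. Suppose that $f(x)-f^*\ge\mu V(x,x^*)$ on $Q$, as is the case under \eqref{rsc}. In the bounded case, for every $x_0\in Q$ and $k\ge0$,
\[
f(x_k)-f^*\le\Big(\frac34\Big)^{\lfloor k/T\rfloor}\big(f(x_0)-f^*\big),\qquad T=\Big\lfloor811\,\Lambda\,\frac L\mu\,\frac{R^2}\delta\Big\rfloor+1 .
\]
In general, $\Delta_{i+T'}\le\frac34\Delta_i$ whenever $\Delta_i\le\mu\delta/8$, where $T'=\lfloor214\Lambda LM/(\mu\delta)\rfloor+1$. Theorem~\ref{th:unb} bounds the time needed to reach this level.
\end{theorem}

\begin{proof}
Consider a slow block of $N$ iterations starting at $i$, and let $\rho=\sqrt{2\Delta_i/(\mu\delta)}$.

\emph{Case 1: $\Delta_i\le\mu\delta/8$, that is, $\rho\le\frac12$.} Let $x$ be any of $x_i,\dots,x_{i+N}$. Then $x\ne x^*$ and $V(x,x^*)\le\Delta_i/\mu=\rho^2\delta/2$. The line through $x$ and $x^*$ meets $\partial Q$ in points $y,y'$ with
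\[
x=x^*+t(y-x^*),\qquad x^*=x+t'(y'-x).
\]
Here $t'\in(0,1)$ because $x^*$ is interior, and $t\in(0,1)$ because $V(x,x^*)<\delta$. The two inequalities of Lemma~\ref{lem:seg}(ii) give $V(x,x^*)\ge\frac12\max\{t,t'\}^2\delta$. Hence $t,t'\le\rho$.

This has two consequences. First, the gap at $x$ is at least
\[
\ip{\nabla f(x)}{x-y'}=\frac{\ip{\nabla f(x)}{x-x^*}}{t'}\ge\frac{3\Delta_i}{4\rho}=:g .
\]
Second, \eqref{amort} applied to the moves from $x^*$ to $x$ and from $x$ to $x^*$ shows that $|\Phi(x)-\Phi(x^*)|\le\frac32K\rho$. Thus $\Phi(x_i)-\Phi(x_{i+N})\le3K\rho$. Now \eqref{block} yields $Ng\le12LK\rho+4LK\rho$, so
\[
N\le\frac{64LK\rho^2}{3\Delta_i}=\frac{640}3\,\frac{\Lambda LM}{\mu\delta}<T'.
\]
In the bounded case $M\le2R^2$, so also $N<T$.

\emph{Case 2: $\Delta_i>\mu\delta/8$, in the bounded case.} Then \eqref{blockb} gives $N\le\frac{2432}3\Lambda LR^2/(\mu\delta)<T$.

Thus no block of length $T$ is slow in the bounded case, and no block of length $T'$ is slow in Case~1. Both claims follow. \qed
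\end{proof}

Theorem~\ref{th:lin} cannot be obtained through a scaling condition. On an infinite run under its hypotheses, $x_k\to x^*$ and $G_k\to0$, while $s_k\in\partial Q$ forces $\liminf V(s_k,x_k)\ge\delta$. So \eqref{scal} eventually fails for every fixed $\tau>0$.

\section{Application to Distributed Optimization}\label{sec:dist}

Let $F=\frac1J\sum_{j=1}^Jf_j$ be convex, with $f_j$ stored at node $j$. A server holds a convex approximation $\tilde F$. In one communication round it obtains $\nabla F(x)$, but not $F(x)$. Suppose that $\nabla(F-\tilde F)$ is $\sigma$-Lipschitz in the Euclidean norm. Following \cite{HXBBM,VS}, take $h=\tilde F+\frac\sigma2\|\cdot\|^2$. The Bregman divergence $V_F$ of $F$ then satisfies
\[
V_F(x,y)\le V(x,y)\le V_F(x,y)+\sigma\|x-y\|^2 .
\]
Hence \eqref{rs} holds with $L=1$. If $F$ is $\mu_0$-strongly convex, then \eqref{rsc} holds with $1/\mu=1+2\sigma/\mu_0$.

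If the divergence of $\tilde F$ satisfies \eqref{tse}, so does $V$. This holds, for instance, when $\tilde F$ is a convex quadratic plus a sum of $\gamma$-th powers of affine functions that are nonnegative on $Q$. Such a function need not have a Lipschitz gradient.

\begin{corollary}
Suppose that $V$ satisfies \eqref{tse}. Run Algorithm~\ref{alg} on $F$, with the test in line~\ref{line:test} replaced by $V(x_k+\alpha d_k,x_k)\le\frac\alpha2G_k$. Each iteration takes one communication round and one oracle call, and Theorems~\ref{th:main}, \ref{th:unb}, \ref{th:scal} and \ref{th:lin} hold with $L=1$.

In particular, in the bounded case and with the start of Theorem~\ref{th:main}, $O(1+\Lambda R^2/\varepsilon)$ rounds give accuracy $\varepsilon$. If in addition $F$ is $\mu_0$-strongly convex and $x^*$ is interior, then for $\varepsilon\le\Delta_0/2$ the number of rounds is
\[
O\Big(\Lambda\Big(1+\frac\sigma{\mu_0}\Big)\frac{R^2}\delta\ln\frac{\Delta_0}\varepsilon\Big).
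\]
\end{corollary}

\begin{proof}
The server evaluates the new test locally. The search terminates because $V(x_k+\alpha d_k,x_k)=o(\alpha)$. Acceptance implies \eqref{decrease} by \eqref{rs}, and rejection of $2\alpha_k$ is exactly \eqref{fail}. The proofs of the four theorems use no other property of the step. \qed
\end{proof}

\section{Conclusion}

Triangle scaling gives the Frank-Wolfe method a finite curvature constant in an amortized sense. For bounded divergences, the exponent $\gamma$ therefore affects only the constant in an $O(1/k)$ rate, through the factor $(A+1)^{\gamma(2-\gamma)}$, and this dependence on $A$ is optimal for each $\gamma\in(1,2]$. The same potential yields linear convergence for interior minimizers. The argument needs $\gamma\ge1$ in \eqref{third}, so it does not cover Burg's entropy. We also do not know whether the logarithm in Theorem~\ref{th:unb} is necessary.

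\end{document}
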